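# The Limit of Privacy Amplification Through Synthetic Data: Hidden Gaussian Seeds Double the Noise Variance

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear generator privatized with Gaussian noise leaks less when only its outputs on hidden Gaussian seeds are published. Existing bounds suggest that the gain grows indefinitely with the seed dimension $d$. We show that in Gaussian differential privacy (GDP) and zero-concentrated differential privacy (zCDP) the gain is a constant, and we determine it. If output perturbation makes the model $\gamma$-GDP, then releasing $l$ synthetic points in $\mathbb R^n$ is $\gamma/\sqrt2$-GDP whenever $d\ge 2n+l+1$. No smaller parameter is valid in any dimension, even for one point and bounded weights. For a general noise covariance, hiding the seeds is worth additional isotropic noise whose variance we locate between two eigenvalues of that covariance. This yields nearly matching bounds for noisy gradient descent under label privacy. We also compute the limiting Rényi curve, which has a phase transition at order $\sqrt d/\gamma$, and show that Student seeds remove the $\sqrt2$ barrier.

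## 1. Introduction

The usual route to private synthetic data is to train a generator with differential privacy (Dwork and Roth, 2014) and then sample from it. The samples are charged the full privacy cost of the model, although the adversary may see neither the model nor the seeds that were fed to it.

Pierquin et al. (2025) proved that this charge is too high for linear generators. They consider a regression model $V\in\mathbb R^{n\times d}$ with Gaussian output perturbation, and release $VZ$ for a hidden Gaussian matrix $Z\in\mathbb R^{d\times l}$. A Gaussian approximation of $VZ$ then suggests that the Rényi privacy loss is multiplied by a factor of order $nl/d$. The approximation has an additive error, however, so at small type I errors their guarantee falls back to that of the model. It gives no improvement of the GDP or zCDP parameter, which are the quantities commonly used to calibrate and compose Gaussian noise. One may therefore ask whether these parameters improve at all, and whether a finer analysis would make them vanish as $d\to\infty$.

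We answer both questions. First, Section 3 gives lower bounds. Whatever the dimension, the GDP parameter cannot be divided by more than $\sqrt2$. It does not improve at all if $n>d$ or if the seeds are published. Second, Section 4 shows that the factor $\sqrt2$ is attained, with no error term, as soon as $d\ge 2n+l+1$. For ridge regression, $d\ge n+l+3$ suffices. The curator can thus halve the noise variance while keeping the same GDP guarantee, and cannot reduce it further.

The constant comes from a spectral rule. Suppose that the rows of the noise have covariance $C$, with eigenvalues $c_1\ge c_2\ge\cdots$. For a rank-one change of the weights, the worst-case GDP parameter of the release equals that of a Gaussian mechanism with covariance

$$C+cI,\qquad\text{for some } c\in[c_{n+l+3},\,c_n].$$

This applies to noisy gradient descent with random seeds, a case left open by Pierquin et al. (2025).

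Our lower bounds are compatible with strong amplification at a fixed Rényi order. Theorem 4.4 gives the exact limiting curve between the two regimes.

**Related work.** The analysis of Pierquin et al. (2025) rests on total variation approximations, including that of Li and Woodruff (2021). In a sequel, Pierquin et al. (2026) allow unlimited releases. For unit noise and weights of norm at most $R$, they obtain the Rényi factor $2R^2/(2R^2+d-1)$ in the limit of vanishing sensitivity. They also prove a global bound, which exceeds the post-processing bound at large orders. Neither paper improves the GDP or zCDP parameter. Our lower bound already holds when $R$ equals the sensitivity, so a factor that vanishes with $d$ cannot hold at all orders in their bounded setting either.

Min and Shen (2026) approximate a synthetic release by a Gaussian experiment in which training and sampling covariances add. Their statement is asymptotic, with an additive error in the power. Hu et al. (2026) obtain $(\varepsilon,\delta)$ amplification from a random projection of a Gaussian mechanism by conditioning on the projection. By Theorem 3.2, conditioning on the seeds cannot improve the GDP parameter. Gaussian sketches of deterministic matrices are also private (Blocki et al., 2012; Lev et al., 2025). They lead to Gaussians with different covariances, which admit no finite GDP parameter.

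Our proofs adapt several known ideas. Averaging two representations of a score goes back to the Fisher information inequality of Stam (1959) and Blachman (1965). We integrate score bounds following Bakry and Ledoux (1996) and Arnaudon et al. (2009). Lemma 4.2 gives Gaussian products the property that makes $K$-norm noise private (Hardt and Talwar, 2010; see d'Orsi and Novikov, 2025, for the nuclear norm). Bun and Steinke (2019) used Student noise to obtain pure privacy under a data-dependent scale.

## 2. Background & Preliminaries

We write $\|\cdot\|$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_*$ for the Frobenius, operator and nuclear norms. For $B\succ0$, let $\|H\|_B^2=\operatorname{tr}(HB^{-1}H^T)$. The standard normal c.d.f. and density are $\Phi$ and $\varphi$. The class $C_b^1$ consists of bounded functions with bounded continuous gradient.

### 2.1 Differential Privacy

**Rényi divergences.** Rényi privacy (Mironov, 2017) bounds $D_\alpha(P,Q)=\frac1{\alpha-1}\log\mathbb E_Q[(dP/dQ)^\alpha]$, for $\alpha>1$, over the output laws of adjacent datasets. This divergence satisfies data processing and is jointly lower semicontinuous under weak convergence (van Erven and Harremoës, 2014). Throughout, $q=\alpha/(\alpha-1)$. Hölder duality gives

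$$D_\alpha(P,Q)=\sup_f\big\{q\log\mathbb E_Pf-\log\mathbb E_Qf^q\big\},\tag{1}$$

over positive $f\in L^q(Q)$. By truncation and approximation, the supremum may be restricted to $f\in C_b^1$ with $\inf f>0$.

**GDP and zCDP.** Let $\mu(P,Q)$ be the least $\mu\ge0$ such that every measurable test $0\le\phi\le1$ satisfies

$$\mathbb E_P\phi\le\Phi\big(\Phi^{-1}(\mathbb E_Q\phi)+\mu\big).\tag{2}$$

Replacing $\phi$ by $1-\phi$ shows that $\mu(P,Q)$ is symmetric. It is the least $\mu$ for which the trade-off function $T(P,Q)$ lies above $G_\mu=T(\mathcal N(0,1),\mathcal N(\mu,1))$. Its supremum over adjacent datasets is the optimal GDP parameter (Dong et al., 2022). Similarly, define

$$\mu_R(P,Q)^2=\sup_{\alpha>1}\frac2\alpha\max\{D_\alpha(P,Q),D_\alpha(Q,P)\}.$$

The supremum of $\mu_R^2/2$ is the optimal zCDP parameter (Bun and Steinke, 2016). Since $\mu$-GDP implies $D_\alpha\le\alpha\mu^2/2$ (Dong et al., 2022), we have $\mu_R\le\mu$. We prove lower bounds on $\mu_R$ and upper bounds on $\mu$, so each bound covers both notions.

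### 2.2 Linear Regression Setting

A dataset consists of $X\in\mathbb R^{d\times m}$ and $Y\in\mathbb R^{n\times m}$. Let $\lambda>0$ and $\Sigma=XX^T/m+\lambda I$. The objective $F(w)=\frac1m\|wX-Y\|^2+\lambda\|w\|^2$ is minimized at $v=\frac1mYX^T\Sigma^{-1}$. If a record $(x,y)$ is replaced by $(x',y')$, the new minimizer $w$ and the new matrix $\Sigma'$ satisfy

$$(w-v)\Sigma'=\tfrac1m\big[(y'-vx')x'^T-(y-vx)x^T\big].$$

Hence $v-w$ has rank at most two, and at most one if only the label changes.

**Definition 2.1 (Synthetic data from hidden Gaussian seeds).** Let $C\succ0$ have eigenvalues $c_1\ge\dots\ge c_d$, and set $c_j=0$ for $j>d$. Let $N\in\mathbb R^{n\times d}$ and $Z\in\mathbb R^{d\times l}$ be independent standard Gaussian matrices. The private model is $V=v+NC^{1/2}$, and $P_v$ is the law of the release $VZ$.

For a pair $v,w$, publishing the model has $\mu=\mu_R=\|v-w\|_C$.

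*Output perturbation* corresponds to $C=\sigma^2I$. With sensitivity $\|v-w\|\le\Delta$, the model is $\gamma$-GDP for $\gamma=\Delta/\sigma$.

*Noisy gradient descent* (NGD) iterates $V_{t+1}=V_t-\eta\nabla F(V_t)+\sqrt{2\eta}\,\sigma N_{t+1}$. Assume $\|x_i\|\le M_x$ and $2\eta(\lambda+M_x^2)\le1$. The stationary law has mean $v$ and independent Gaussian rows. Their covariance solves $C=(I-2\eta\Sigma)C(I-2\eta\Sigma)+2\eta\sigma^2I$, so

$$C=\chi(\Sigma),\qquad \chi(s)=\frac{\sigma^2}{2s(1-\eta s)}.\tag{3}$$

Two label-adjacent datasets have the same $C$.

## 3. Limits of Privacy Amplification from Random Inputs

The results of this section are proved in Appendix A.

### 3.1 Output Perturbation

The adversary can keep a fixed fraction of the privacy loss by looking at one coordinate of one synthetic point.

**Theorem 3.1 (The $\sqrt2$ barrier).** *Let $C=\sigma^2I$. For all $n,d,l\ge1$, all $v,w$ and every unit vector $u\in\mathbb R^n$,*

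$$\mu_R(P_v,P_w)\ge\frac{\big|\|v^Tu\|-\|w^Tu\|\big|}{\sqrt2\,\sigma}.$$

For $w=0$ and $v$ of rank one and norm $\Delta$, the bound is $\gamma/\sqrt2$. Pairs of this form occur in regression: start from a dataset whose labels are all zero and change one label.

### 3.2 General Noise Covariance

If the weights may be large, $n-1$ output coordinates can disclose $n-1$ coordinates of the seed. The next bound follows by disclosing the noisiest ones.

**Theorem 3.2 (Spectral lower bound).** *For all $n,d,l\ge 1$, all $C\succ0$ and every $H$ of rank one,*

$$\sup_w\mu_R(P_{w+H},P_w)\ge\|H\|_{C+c_nI}.$$

*If $Z$ is published together with $VZ$, then $\mu_R=\mu=\|H\|_C$ for every $w$.*

When $n>d$ we have $c_n=0$, so a single point has the same worst-case GDP parameter as the model.

### 3.3 Releasing Many Points

**Proposition 3.3.** *Let $C=\sigma^2I$, $n\ge2$ and $l\ge3$. For $H$ of rank one and norm $\Delta$,*

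$$\sup_w\mu_R(P_{w+H},P_w)^2\ge\log\Big(1+\gamma^2\,\frac{l-2}{l+d-3}\Big).$$

If $l\ge d+2$, this exceeds $\gamma^2/2$ for small $\gamma$. For $n\ge2$, a $\gamma/\sqrt2$ guarantee valid for all $\gamma$ therefore requires $d\ge\max\{n,l-1\}$.

## 4. Matching Privacy Guarantees

### 4.1 Hidden Seeds as Additional Noise

**Theorem 4.1 (Spectral upper bound).** *Let $H=v-w$ and $r=\operatorname{rank}\begin{pmatrix}H\\HC\end{pmatrix}$. Then*

$$\mu(P_v,P_w)\le\|H\|_{C+cI},\qquad c=c_{n+l+r+1}.$$

We always have $r\le2\operatorname{rank}H$, and $r=\operatorname{rank}H$ for isotropic noise. Together with Theorem 3.2, this gives, for every rank-one $H$,

$$\|H\|_{C+c_nI}\le\sup_w\mu_R(P_{w+H},P_w)\le\sup_w\mu(P_{w+H},P_w)\le\|H\|_{C+c_{n+l+3}I}.$$

The proof uses the exponential tails of a Gaussian product, which a Gaussian approximation discards.

**Lemma 4.2 (Gaussian products have bounded score).** *Let $G\in\mathbb R^{n\times k}$ and $Z'\in\mathbb R^{k\times l}$ be independent standard Gaussian matrices, with $\nu=k-n-l-1\ge0$. For every $b\in\mathbb R^{n\times k}$, the matrix $R=(b+G)Z'$ has a positive density $p_b$ satisfying*

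$$|\log p_b(y)-\log p_b(y')|\le\|y-y'\|_*.$$

*In particular, $\Psi_b=-\nabla\log p_b$ exists almost everywhere and $\psi=\|\Psi_b(y)\|_{\rm op}\le1$. If $\nu\ge2$, then moreover $\psi<1$ and*

$$\|y\|_{\rm op}\ge\frac{\nu\psi}{1-\psi^2}.\tag{4}$$

*Sketch of proof of Theorem 4.1 (details in Appendices B.1 and B.2).* Moving the weights along $H$ moves the release along $HZ$. We split this displacement in two. One part is absorbed by the Gaussian noise of the model, which produces a Gaussian score. The other is absorbed by a product $R$ built from seed directions on which $H$ vanishes. Its score pairs the contraction $\Psi_b(R)$ with independent Gaussian seed coordinates, so it is conditionally Gaussian with bounded variance. The two scores are conditionally independent, and a suitable split gives total variance at most $\|H\|^2_{C+cI}$. Integrating from $w$ to $v$ yields (2). ∎

### 4.2 Output Perturbation

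**Corollary 4.3 (Exact GDP and zCDP parameters).** *Let $C=\sigma^2I$.*

1. *If $d\ge2n+l+1$, then*
$$\sup_{\|v-w\|\le\Delta}\mu(P_v,P_w)=\sup_{\|v-w\|\le\Delta}\mu_R(P_v,P_w)=\frac{\gamma}{\sqrt2}.$$
2. *The same holds for $d\ge n+l+3$ if the suprema are restricted to $\operatorname{rank}(v-w)\le2$, a class containing all adjacent ridge regression solutions.*
3. *If $n=1$ and $d\ge l+3$, then every pair satisfies*
$$\mu(P_v,P_w)=\mu_R(P_v,P_w)=\frac{\big|\|v\|-\|w\|\big|}{\sqrt2\,\sigma}.$$

*Proof.* Combine Theorems 3.1 and 4.1. In the third case $P_w$ depends only on $\|w\|$, so we may take $v$ and $w$ on the same ray. ∎

By Section 3.3, when $n\ge2$ the dimension condition in the second item is optimal up to an additive $\min\{n,l\}+4$.

**Interpretation with Rényi divergences.** The next theorem identifies the orders at which the barrier appears. Define

$$J(x)=\frac{2x}{1-x}+\log(1-x),\qquad \Gamma(a)=\max_{0\le x<1}\Big\{\frac x{1+x}-\frac{J(x)}{a^2}\Big\}.$$

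**Theorem 4.4 (Limiting Rényi curve).** *Let $C=\sigma^2I$ and fix $\gamma>0$. Suppose that $d\to\infty$, $n+l=o(d)$ and $\alpha\gamma/\sqrt d\to a\in(0,\infty)$. Then*

$$\frac{\sup_{\|v-w\|\le\Delta}D_\alpha(P_v,P_w)}{\alpha\gamma^2/2}\longrightarrow\Gamma(a).$$

*The function $\Gamma$ vanishes on $(0,1]$, is positive on $(1,\infty)$, and increases to $1/2$.*

The proof is in Appendix B.3. For example, $\Gamma(2)\approx0.11$ and $\Gamma(10)\approx0.38$. The threshold $a=1$ is also the point at which the worst-case divergence between the approximating Gaussians of Pierquin et al. (2025) becomes infinite. Theorem 4.4 gives the true divergence beyond that point.

### 4.3 Noisy Gradient Descent

For NGD, the data determine the noise covariance, and the gain depends on the regularization. With $\chi$ as in (3), let

$$\kappa_j=\frac{\chi(\lambda)}{\chi\big(\lambda+M_x^2/(d-j+1)\big)}.$$

**Corollary 4.5.** *Let $n\ge2$ and $d\ge n+l+3$. For stationary NGD, let $\mathcal A$ be the supremum of $\mu(P_v,P_w)^2/\|v-w\|_C^2$ over label-adjacent datasets of any size, with $\|x_i\|\le M_x$, unrestricted labels and $v\ne w$. Then*

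$$\frac{\kappa_n}{1+\kappa_n}\le\mathcal A\le\frac{\kappa_{n+l+3}}{1+\kappa_{n+l+3}}.$$

The proof is in Appendix B.4. For small step sizes and $n+l=o(d)$, both sides are asymptotic to

$$\frac{\lambda d+M_x^2}{2\lambda d+M_x^2}.$$

The squared parameter is thus halved when $\lambda d\gg M_x^2$, and the gain disappears when $\lambda d\ll M_x^2$.

### 4.4 Heavy-Tailed Seeds

The barrier depends on the seed distribution. Changing only that distribution gives pure differential privacy, which the model itself does not satisfy.

**Proposition 4.6.** *Let $C=\sigma^2I$ and $d\ge n+l+2$. Let the columns of $Z$ be independent spherical Student vectors with $\beta>0$ degrees of freedom. Then releasing $VZ$ is $(\varepsilon,0)$-differentially private, with*

$$\varepsilon=\frac{l(\beta+2n)\,\gamma}{\sqrt{d-n-l-1}}.$$

The proof is in Appendix B.5. Pure privacy implies $\mu_R\le\varepsilon$ (Bun and Steinke, 2016). For fixed $n,l,\beta$, the Rényi loss is therefore multiplied by $O(1/d)$ at all orders simultaneously, which Theorem 3.1 rules out for Gaussian seeds.

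## 5. Conclusion & Perspectives

For a sufficiently wide linear generator with isotropic noise, hiding Gaussian seeds has exactly the same effect on the GDP and zCDP parameters as doubling the noise variance. To obtain a gain that grows with the dimension, one can work at Rényi orders below $\sqrt d/\gamma$ or use heavier-tailed seeds.

We have not determined the exact constant for $n\le d<n+l+r+1$. Our NGD guarantee covers label adjacency only, because a change of features also changes $C$. It would also be useful to know which seed distribution gives the best guarantee at a given distance from the Gaussian.

## Impact Statement

These results allow less noise to be used for the same formal guarantee. The improvement requires that both the model and the seeds stay secret, and that $l$ count every point ever released from the model.

## A. Proofs of Section 3

### A.1 A Lower Bound from Exponential Statistics

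Let $C=\operatorname{diag}(c_1,\dots,c_d)$ and $0\le j\le d$. Let $g,z$ be independent standard Gaussian vectors in $\mathbb R^d$. For $\theta\in\mathbb R^d$, denote by $Q_\theta$ the law of

$$(z_1,\dots,z_j,y),\qquad y=\langle\theta+C^{1/2}g,z\rangle.$$

**Lemma A.1.** *For $\alpha>1$ and $s>0$, set*

$$A_i=s-c_i\mathbf 1_{i>j},\qquad B_i=A_i-\frac{s+qc_i}{\alpha}=\frac sq-qc_i+c_i\mathbf 1_{i\le j}.$$

*Assume that all $B_i>0$, and let $L=\frac12\sum_i\big[q\log(A_i/s)-\log(qB_i/s)\big]$. Then*

$$D_\alpha(Q_{\theta'},Q_\theta)\ge\frac q2\sum_i\Big(\frac{\theta_i'^2}{A_i}-\frac{\theta_i^2}{B_i}\Big)-L.\tag{5}$$

*Consequently, for every $h\in\mathbb R^d$,*

$$\sup_\theta D_\alpha(Q_{\theta+h},Q_\theta)\ge\frac{\alpha q}2\sum_i\frac{h_i^2}{s+qc_i}-L.\tag{6}$$

*Proof.* Take $f=\exp\big(y/\sqrt s-\frac1{2s}\sum_{i\le j}c_iz_i^2\big)$. Integrating first over $g$ and then over $z$ gives

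$$\mathbb E_{Q_{\theta'}}f=\mathbb E\exp\Big(\frac{\langle\theta',z\rangle}{\sqrt s}+\sum_{i>j}\frac{c_iz_i^2}{2s}\Big)=\prod_i\Big(\frac{A_i}s\Big)^{-1/2}e^{\theta_i'^2/(2A_i)},$$

$$\mathbb E_{Q_\theta}f^q=\mathbb E\exp\Big(\frac{q\langle\theta,z\rangle}{\sqrt s}+\sum_i\frac{(q^2-q\mathbf 1_{i\le j})c_iz_i^2}{2s}\Big)=\prod_i\Big(\frac{qB_i}s\Big)^{-1/2}e^{q\theta_i^2/(2B_i)}.$$

Now (1) gives (5). For (6), choose $\theta_i=h_iB_i/(A_i-B_i)$ and $\theta'=\theta+h$. The $i$-th summand in (5) becomes $h_i^2/(A_i-B_i)$. ∎

### A.2 Proof of Theorem 3.1

Rescale so that $\sigma=1$. Put $\theta'=v^Tu$ and $\theta=w^Tu$. By symmetry we may assume $\|\theta'\|>\|\theta\|$, the case of equality being trivial. Under $P_v$ and $P_w$, the statistic $u^TVZe_1$ has law $Q_{\theta'}$ and $Q_\theta$ respectively, with $j=0$.

Fix $t>0$ and take $s=q^2+2qt/\alpha$. As $\alpha\to\infty$ with $d$ fixed,

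$$B_i=\frac{2t}\alpha,\qquad A_i=\frac{2+2t+o(1)}\alpha,\qquad L=O(\log\alpha).$$

By (5) and data processing,

$$\mu_R(P_v,P_w)^2\ge\frac12\Big(\frac{\|\theta'\|^2}{1+t}-\frac{\|\theta\|^2}t\Big).$$

Choose $t=\|\theta\|/(\|\theta'\|-\|\theta\|)$, or let $t\downarrow0$ if $\theta=0$. The right side becomes $\frac12(\|\theta'\|-\|\theta\|)^2$. ∎

### A.3 Proof of Theorem 3.2

After rotating $\mathbb R^n$ and $\mathbb R^d$, we may assume that $H=e_nh^T$ and that $C$ is diagonal with nonincreasing entries. Let $j=\min\{n-1,d\}$, so that $c_{j+1}=c_n$. Let $w$ have $i$-th row $\tau e_i^T$ for $i\le j$, last row $\theta^T$, and all other rows zero.

From the first synthetic point, keep the first $j$ coordinates divided by $\tau$, and the last coordinate. As $\tau\to\infty$, this statistic converges in law to $Q_\theta$ under $P_w$, and to $Q_{\theta+h}$ under $P_{w+H}$. Data processing and lower semicontinuity give

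$$\sup_wD_\alpha(P_{w+H},P_w)\ge\sup_\theta D_\alpha(Q_{\theta+h},Q_\theta).$$

Fix $s>c_n$. As $\alpha\to\infty$, we have $B_i\to A_i>0$ and $L\to0$. Thus (6) yields

$$\sup_w\mu_R(P_{w+H},P_w)^2\ge\sum_i\frac{h_i^2}{s+c_i}.$$

Letting $s\downarrow c_n$ proves the first claim.

If $Z$ is public, the experiment with $j=d$ is observed directly, and we may let $s\downarrow0$. The divergences do not depend on $w$, because the adversary can subtract $wZ$. Hence $\mu_R\ge\|H\|_C$ for every $w$. Post-processing gives $\mu\le\|H\|_C$. ∎

### A.4 Proof of Proposition 3.3

Rescale and rotate so that $\sigma=1$ and $H=\gamma e_2e_1^T$. Take $w=\tau e_1e_1^T$. Let $\widehat Y_i$ and $Z_i$ be the rows of the release and of $Z$. As $\tau\to\infty$, almost surely,

$$\frac{\tau\langle\widehat Y_1,\widehat Y_2\rangle}{\|\widehat Y_1\|^2}\longrightarrow \theta+N_{21}+\sum_{i=2}^dN_{2i}\frac{\langle Z_i,Z_1\rangle}{\|Z_1\|^2},$$

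where $\theta=0$ under $P_w$ and $\theta=\gamma$ under $P_{w+H}$. Since $\mathbb E\|Z_1\|^{-2}=1/(l-2)$, the limit has mean $\theta$ and variance $1+(d-1)/(l-2)$.

For any statistic $S$, Cauchy–Schwarz gives $(\mathbb E_PS-\mathbb E_QS)^2\le(e^{D_2(P,Q)}-1)\operatorname{Var}_QS$. Apply this to the two limit laws. Lower semicontinuity, data processing and $\mu_R^2\ge D_2$ complete the proof. ∎

## B. Proofs of Section 4

Below, a function on the positive definite cone is called nondecreasing if it is so for the Loewner order.

### B.1 Proof of Lemma 4.2

**Lemma B.1.** *Let $S\succ0$ have density proportional to $h_0(S)h(S)e^{-\operatorname{tr}S/2}$, where $h_0,h$ are positive and nondecreasing and $h$ is differentiable. For every unit vector $u$,*

$$2\,\mathbb E\big[u^T\nabla\log h(S)\,u\big]\le1.$$

*Proof.* Call the density $\omega$. For $t>0$, translation by $tuu^T$ maps the cone into itself. Therefore

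$$1\ge\int_{S\succ0}\omega(S+tuu^T)\,dS\ge e^{-t/2}\,\mathbb E\,\frac{h(S+tuu^T)}{h(S)}.$$

The nonnegative variables $t^{-1}\big(h(S+tuu^T)/h(S)-1\big)$ thus have expectation at most $(e^{t/2}-1)/t$. Apply Fatou's lemma as $t\downarrow0$. ∎

**Step 1: the density.** Let $S=(b+G)(b+G)^T$. Define

$$h_b(S)=\mathbb E_Oe^{\langle b,MO\rangle},$$

where $O$ is Haar distributed on the orthogonal group of $\mathbb R^k$ and $M\in\mathbb R^{n\times k}$ is any matrix with $MM^T=S$. The likelihood ratio of $b+G$ to $G$ is proportional to $e^{\langle b,\cdot\rangle}$. Given $GG^T=S$, the matrix $G$ is distributed as $MO$. By the Wishart formula, $S$ therefore has density proportional to $h_b(S)(\det S)^{(k-n-1)/2}e^{-\operatorname{tr}S/2}$.

Given $S$, the columns of $R$ are independent $\mathcal N(0,S)$ vectors. Hence

$$p_b(y)\propto\int_{S\succ0}\omega_y(S)\,dS,\qquad \omega_y(S)=h_b(S)(\det S)^{\nu/2}e^{-\frac12\operatorname{tr}S-\frac12\operatorname{tr}(y^TS^{-1}y)}.$$

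The integral is positive. It is finite because $\nu\ge0$ and $h_b(S)\le e^{\|b\|\sqrt{\operatorname{tr}S}}$.

**Step 2: $h_b$ is nondecreasing.** Let $0\prec S\preceq S'$. Then $[S^{1/2},0]=[S'^{1/2},0]\,W$, where $W=\operatorname{diag}(S'^{-1/2}S^{1/2},0)$ is a $k\times k$ contraction. By the singular value decomposition, a contraction is a convex combination of orthogonal matrices. The map $M\mapsto\mathbb E_Oe^{\langle b,MO\rangle}$ is convex and invariant under right multiplication by orthogonal matrices. It follows that $h_b(S)\le h_b(S')$.

**Step 3: the Lipschitz bound.** Let $E\in\mathbb R^{n\times l}$, $\epsilon>0$ and $T=(EE^T+\epsilon I)^{1/2}$. The formula $\operatorname{tr}(y^TS^{-1}y)=\sup_\Lambda\{2\langle\Lambda,y\rangle-\operatorname{tr}(\Lambda^TS\Lambda)\}$ shows that this quantity is subadditive in $(y,S)$. Since $\operatorname{tr}(E^TT^{-1}E)\le\operatorname{tr}T$, we get

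$$\operatorname{tr}\big((y+E)^T(S+T)^{-1}(y+E)\big)\le\operatorname{tr}(y^TS^{-1}y)+\operatorname{tr}T.$$

Both $h_b$ and $\det^{\nu/2}$ are nondecreasing, so $\omega_{y+E}(S+T)\ge e^{-\operatorname{tr}T}\omega_y(S)$. Integrate over $S\succ0$, use that the translated cone lies inside the cone, and let $\epsilon\downarrow0$. This gives

$$p_b(y+E)\ge e^{-\|E\|_*}p_b(y).$$

Exchanging the two points proves the Lipschitz bound. Rademacher's theorem and the duality of the nuclear and operator norms give $\psi\le1$ almost everywhere.

**Step 4: inequality (4).** If $\nu\ge2$, then $\|S^{-1}\|_{\rm op}\,\omega_0(S)$ is integrable, so we may differentiate under the integral. We obtain $\Psi_b(y)=Ay$, where $A=\mathbb E_y[S^{-1}]\succ0$ and $\mathbb E_y$ refers to the density proportional to $\omega_y$.

Apply Lemma B.1 with $h_0=h_b$ and $h(S)=(\det S)^{\nu/2}e^{-\operatorname{tr}(y^TS^{-1}y)/2}$, and then Jensen's inequality:

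$$1\ge\nu\,u^TAu+\mathbb E_y\|y^TS^{-1}u\|^2\ge\nu\,u^TAu+\|\Psi_b(y)^Tu\|^2.$$

Let $u,u'$ be top left and right singular vectors of $\Psi_b(y)$. Then $0<\nu\,u^TAu\le1-\psi^2$, and

$$\|y\|_{\rm op}\ge u^Tyu'=\psi\,u^TA^{-1}u\ge\frac{\psi}{u^TAu}\ge\frac{\nu\psi}{1-\psi^2}.\qquad∎$$

### B.2 Proof of Theorem 4.1

Write $v_t=w+tH$ for $t\in[0,1]$.

**Lemma B.2 (A conditionally Gaussian score).** *Let $s,c>0$ and $K=H(C+sI)^{-1}$. Suppose that $U\in\mathbb R^{d\times k}$ has orthonormal columns and*

$$k\ge n+l+1,\qquad cUU^T\preceq C,\qquad KU=KCU=0.$$

*For each $t$, there exist $\widehat Y\sim P_{v_t}$, a real random variable $\xi$ and a $\sigma$-field $\mathcal G$ such that*

$$\frac d{dt}\mathbb E_{P_{v_t}}\phi=\mathbb E[\phi(\widehat Y)\xi]\qquad\text{for all }\phi\in C_b^1.$$

*Given $\mathcal G$, the variable $\xi$ is centered Gaussian with variance at most*

$$\operatorname{tr}(KCK^T)+\frac{s^2}c\,\psi^2\|K\|^2,\tag{7}$$

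*where $\psi\in[0,1]$ is $\mathcal G$-measurable. If $C=I$, $c=1$ and $vU=wU=0$, then $\psi$ is distributed as $\|\Psi_0(GZ')\|_{\rm op}$ in Lemma 4.2.*

*Proof.* Let $\Pi=UU^T$ and $D=C-c\Pi\succeq0$. Let $N_1,N_2,Z$ be independent standard Gaussian matrices, and put $M=v_t+N_1D^{1/2}$. The matrix $M+\sqrt c\,N_2\Pi$ has the law of the private model, so we can take

$$\widehat Y=(M+\sqrt c\,N_2\Pi)Z=M(I-\Pi)Z+\sqrt c\,R,$$

where $R=(b+N_2U)\,U^TZ$ and $b=MU/\sqrt c$.

Since $K\Pi=0$, we have $KD=KC$ and $H=KD+sK$. By dominated convergence,

$$\frac d{dt}\mathbb E_{P_{v_t}}\phi=\mathbb E\langle\nabla\phi(\widehat Y),KDZ\rangle+s\,\mathbb E\langle\nabla\phi(\widehat Y),KZ\rangle.$$

Gaussian integration by parts in $N_1$, along the direction $KD^{1/2}$, turns the first term into $\mathbb E[\phi(\widehat Y)\xi_1]$, where

$$\xi_1=\langle N_1,KD^{1/2}\rangle\sim\mathcal N\big(0,\operatorname{tr}(KCK^T)\big).$$

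For the second term, condition on $N_1$ and $(I-\Pi)Z$. This fixes $M(I-\Pi)Z$ and $KZ$, and $R$ has density $p_b$. By Lemma 4.2, $p_b$ is locally Lipschitz with integrable gradient. Integration by parts in $R$ turns the second term into $\mathbb E[\phi(\widehat Y)\xi_2]$, where

$$\xi_2=\frac s{\sqrt c}\,\langle\Psi_b(R),KZ\rangle.$$

Let $\xi=\xi_1+\xi_2$, and let $\mathcal G$ be generated by $(b,N_2,U^TZ)$. Then $\Psi_b(R)$ is $\mathcal G$-measurable. The jointly Gaussian variables $\xi_1$ and $b$ are independent, because $KDU=KCU=0$. Likewise, $KZ$ and $U^TZ$ are independent, because $KU=0$. Thus $\xi_1$, $KZ$ and $\mathcal G$ are mutually independent.

Given $\mathcal G$, the variable $\xi$ is therefore centered Gaussian with variance $\operatorname{tr}(KCK^T)+(s^2/c)\|K^T\Psi_b(R)\|^2$. This proves (7) with $\psi=\|\Psi_b(R)\|_{\rm op}$. In the last case of the lemma, $D^{1/2}U=0$ and $v_tU=0$, so $b=0$. ∎

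We now prove the theorem. We may assume $H\ne0$. We may also assume $j=n+l+r+1\le d$, since otherwise the claim follows from post-processing.

Take $s=c=c_j$. As $C$ commutes with $(C+cI)^{-1}$, the space $\ker K\cap\ker KC$ has codimension $r$. Its intersection with the span of the top $j$ eigenvectors of $C$ has dimension at least $n+l+1$. An orthonormal basis $U$ of this intersection satisfies the hypotheses of Lemma B.2. The variance (7) is then at most

$$\bar\mu^2:=\operatorname{tr}\big(K(C+cI)K^T\big)=\|H\|^2_{C+cI}.$$

Let $\phi\in C_b^1$ take values in a compact subset of $(0,1)$. Put $\pi(t)=\mathbb E_{P_{v_t}}\phi$ and $x=\Phi^{-1}(\pi(t))$, and let $g\sim\mathcal N(0,1)$. The expectation of a convex function of a centered Gaussian is nondecreasing in its variance. Hence

$$\pi'(t)+\bar\mu x\,\pi(t)=\mathbb E\big[\phi(\widehat Y)(\xi+\bar\mu x)\big]\le\mathbb E(\xi+\bar\mu x)_+\le\bar\mu\,\mathbb E(g+x)_+=\bar\mu\big(\varphi(x)+x\Phi(x)\big).$$

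Since $\Phi(x)=\pi(t)$, this says that $\frac d{dt}\Phi^{-1}(\pi(t))\le\bar\mu$. Integrating over $[0,1]$ gives (2) for $\phi$. Every measurable test is an $L^1(P_v+P_w)$ limit of such functions, so $\mu(P_v,P_w)\le\bar\mu$. ∎

### B.3 Proof of Theorem 4.4

Rescale so that $\sigma=1$. The derivative $J'(x)=(1+x)/(1-x)^2$ is increasing and equals $1$ at $0$. Thus $J$ is convex and $J(x)\ge x$, which gives $\Gamma(a)=0$ for $a\le1$. For $a>1$, the function maximized in $\Gamma(a)$ has positive derivative at $0$, so $\Gamma(a)>0$. Monotonicity and the limit $1/2$ follow from the definition.

**Lower bound.** Observe one entry of the release. Apply (6) with $j=0$, $\|h\|=\gamma$ and $s=1/x$, for a fixed $x\in(0,1)$. Since $\alpha\to\infty$, eventually $B_i>0$, and

$$L=\frac d2\big[q\log(1-x)-\log(1-q^2x)\big]=\frac d{2\alpha}\big(J(x)+o(1)\big).$$

After division by $\alpha\gamma^2/2$, the right side of (6) tends to $x/(1+x)-J(x)/a^2$. Taking the supremum over $x$ gives $\Gamma(a)$.

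**From the score to the divergence.** Fix $s>0$ and a pair with $\|v-w\|\le\gamma$. Choose $U$ with $k=d-2n$ orthonormal columns in $\ker v\cap\ker w$. For large $d$, Lemma B.2 applies with $c=1$.

Put $\alpha_0=1/\log q$, and note that $\alpha_0\le\alpha$. By (7), for every $t$,

$$\log\mathbb Ee^{-\alpha_0\xi}\le\mathcal K:=\log\mathbb E\exp\Big(\frac{\alpha^2\gamma^2}2\cdot\frac{1+s^2\psi^2}{(1+s)^2}\Big).$$

The number $\mathcal K$ does not depend on $t$, $v$ or $w$.

Let $f\in C_b^1$ with $\inf f>0$. Define

$$\ell(t)=q^{-t}\log\mathbb E_{P_{v_t}}f^{q^t},\qquad \rho=\frac{f(\widehat Y)^{q^t}}{\mathbb Ef(\widehat Y)^{q^t}}.$$

Differentiate, and use the entropy inequality $\mathbb E[\rho W]\le\mathbb E[\rho\log\rho]+\log\mathbb Ee^W$ with $W=-\alpha_0\xi$:

$$\ell'(t)=\frac{q^{-t}}{\alpha_0}\Big(\mathbb E[\rho\log\rho]+\alpha_0\mathbb E[\rho\xi]\Big)\ge-\frac{q^{-t}}{\alpha_0}\mathcal K.$$

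It follows that $\ell(0)-\ell(1)\le(1-1/q)\mathcal K$. Multiplying by $q$ and using (1), we obtain

$$D_\alpha(P_w,P_v)\le\frac{\mathcal K}{\alpha-1}.\tag{8}$$

**The tail of $\psi$.** Let $R=GZ'$. For unit vectors $u,u'$ and $0\le x<1$, we have $\mathbb Ee^{\sqrt x\,u^TRu'}=(1-x)^{-k/2}$. For $0<\epsilon<1/2$, take $\epsilon$-nets of the two unit spheres, of sizes at most $(3/\epsilon)^n$ and $(3/\epsilon)^l$. The maximum of $u^TRu'$ over the nets is at least $(1-2\epsilon)\|R\|_{\rm op}$. By (4), a union bound and Markov's inequality,

$$\mathbb P(\psi^2\ge x)\le\Big(\frac3\epsilon\Big)^{n+l}\exp\Big(-(1-2\epsilon)\frac{\nu x}{1-x}-\frac k2\log(1-x)\Big).$$

Here $k/d\to1$, $\nu/d\to1$ and $n+l=o(d)$. Letting $d\to\infty$ and then $\epsilon\downarrow0$ gives

$$\limsup\frac2d\log\mathbb P(\psi^2\ge x)\le-J(x).$$

Partition $[0,1]$ into finitely many equal intervals. On each, bound the integrand in $\mathcal K$ at the right endpoint, and the probability by the tail at the left endpoint. Letting the mesh tend to zero after $d\to\infty$, we get

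$$\limsup\frac{2\mathcal K}{\alpha(\alpha-1)\gamma^2}\le\sup_{0\le x<1}\Big\{\frac{1+s^2x}{(1+s)^2}-\frac{J(x)}{a^2}\Big\}.\tag{9}$$

**Choice of $s$.** If $a\le1$, the right side of (9) equals $(1+s)^{-2}$, and we let $s\to\infty$.

If $a>1$, let $x_*\in(0,1)$ solve $(1+x)^3=a^2(1-x)^2$, and take $s=1/x_*$. The expression in braces is concave in $x$, and its derivative vanishes at $x_*$. Its maximum is therefore $x_*/(1+x_*)-J(x_*)/a^2\le\Gamma(a)$. Together with (8), this completes the proof. ∎

### B.4 Proof of Corollary 4.5

The function $\chi$ is decreasing on $[\lambda,\lambda+M_x^2]$. Since $\operatorname{tr}(XX^T/m)\le M_x^2$, the $j$-th smallest eigenvalue of $\Sigma$ is at most $\lambda+M_x^2/(d-j+1)$. Hence $c_1/c_j\le\kappa_j$. Label adjacency gives $r\le2$, so Theorem 4.1 yields, with $j=n+l+3$,

$$\mu(P_v,P_w)^2\le\|H\|^2_{C+c_jI}\le\frac{c_1}{c_1+c_j}\|H\|_C^2\le\frac{\kappa_j}{1+\kappa_j}\|H\|_C^2.$$

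For the lower bound, let the design contain $M_xe_i$ once for each $i<n$, and $t$ times for each $n\le i\le d$. Then $e_1$ is a top eigenvector of $C$, and $c_1/c_n\to\kappa_n$ as $t\to\infty$.

Since $X$ has rank $d$, every $w$ is the minimizer for some labels. Changing the label of $M_xe_1$ by a suitable multiple of $e_n$ produces the shift $H=e_ne_1^T$. Theorem 3.2 gives $\mathcal A\ge c_1/(c_1+c_n)$. Let $t\to\infty$. ∎

### B.5 Proof of Proposition 4.6

Rescale so that $\sigma=1$, and put $\nu=d-n-l-1\ge1$. Let $V=v_t+N$ and $S=VV^T$. Given $V$, the release $y=(y_1,\dots,y_l)$ has density

$$p(y\mid V)\propto(\det S)^{-l/2}\prod_{i=1}^l\big(1+y_i^TS^{-1}y_i/\beta\big)^{-(\beta+n)/2}.$$

The rank-deficient matrices have codimension $d-n+1\ge2$. Almost surely, $S$ is therefore invertible for all $t\in[0,1]$.

Let $\Omega=\frac12S^{-1/2}(HV^T+VH^T)S^{-1/2}$ and $\tilde y_i=S^{-1/2}y_i$. Then

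$$\partial_t\log p(y\mid V)=\sum_{i=1}^l\Big(-\operatorname{tr}\Omega+(\beta+n)\frac{\tilde y_i^T\Omega\tilde y_i}{\beta+\|\tilde y_i\|^2}\Big).$$

The matrix $S^{-1/2}V$ has orthonormal rows, so $\|\Omega\|_{\rm op}\le\|S^{-1/2}H\|$. Thus

$$|\partial_t\log p(y\mid V)|\le l(\beta+2n)\|S^{-1/2}H\|.$$

By Steps 1 and 2 of Appendix B.1, the posterior density of $S$ given $y$ is proportional to $h_0(S)(\det S)^{\nu/2}e^{-\operatorname{tr}S/2}$, where

$$h_0(S)=h_{v_t}(S)\prod_i\big(1+y_i^TS^{-1}y_i/\beta\big)^{-(\beta+n)/2}$$

is nondecreasing. Lemma B.1 with $h=\det^{\nu/2}$ gives $\mathbb E[S^{-1}\mid y]\preceq I/\nu$. By Jensen's inequality, $\mathbb E[\|S^{-1/2}H\|\mid y]\le\gamma/\sqrt\nu$.

The marginal density $p_t(y)=\mathbb E\,p(y\mid v_t+N)$ is positive and bounded in $t\in[0,1]$, by the bound on $h_{v_t}$ in Step 1. Tonelli's theorem now gives, for $t<t'$,

$$|p_{t'}(y)-p_t(y)|\le\varepsilon\int_t^{t'}p_\tau(y)\,d\tau.$$

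Grönwall's inequality yields $p_1(y)\le e^\varepsilon p_0(y)$ for every $y$. Exchanging $v$ and $w$ completes the proof. ∎
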